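# VISCOSITY APPROXIMATION WITH UNEQUAL BLOCK WEIGHTS FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity relaxed alternating CQ algorithm of Zhang, Zhang and Wang uses one contraction in each block of a split equality problem and gives both the weight $\alpha_n$. We ask how far the second weight can be lowered, and replace it by $\alpha_n\varepsilon_n$ with $0\le\varepsilon_n\le1$. The problem is assumed consistent and the parameters non-increasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $T_0=1$ and $T_{n+1}=T_n+\alpha_n(1-\varepsilon_nT_n)$. We prove that the first block approaches the set of first components of solutions, for every finite-dimensional semialgebraic problem, if and only if $\alpha_nT_n^j\to0$ for all $j$. If in addition $\varepsilon_n\to0$, the first block converges to the point selected by its own contraction, even when the second block escapes to infinity. In particular, the second contraction can be removed for all such problems exactly when $\sum\alpha_n^p<\infty$ for every $p>1$. No choice with $\varepsilon_n\to0$ works for all convex problems.

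**Keywords.** Alternating CQ algorithm; Lexicographic solution; Semialgebraic set; Split equality problem; Viscosity approximation method.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, the split equality problem (SEP) of Moudafi [11] is to

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

Its solution set $\Omega$ is always assumed nonempty. We write $\Omega_1=\{x:(x,y)\in\Omega\text{ for some }y\}$. This set is convex, but it need not be closed.

Moudafi's alternating CQ algorithm takes a projected gradient step in $x$ and then one in $y$, and it converges weakly. For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, his relaxed version [10] projects instead onto

$$C_n=\{x:c(x_n)+\langle\zeta_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(y_n)+\langle\eta_n,y-y_n\rangle\le0\}, \tag{1.2}$$

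where $\zeta_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$.

Gao and Liu [8] obtained strong convergence by anchoring both blocks. Following the viscosity method [9], Zhang, Zhang and Wang [17] replaced the anchors by contractions $f_1,f_2$:

$$\begin{cases}u_n=x_n-[(1-\tau)(x_n-P_{C_n}x_n)+\tau A^*(Ax_n-By_n)],\\ x_{n+1}=\alpha_nf_1(x_n)+(1-\alpha_n)[\rho_nx_n+(1-\rho_n)u_n],\\ v_n=y_n-[(1-\tau)(y_n-P_{Q_n}y_n)-\tau B^*(Ax_{n+1}-By_n)],\\ y_{n+1}=\alpha_nf_2(y_n)+(1-\alpha_n)[\rho_ny_n+(1-\rho_n)v_n].\end{cases} \tag{1.3}$$

They assume contraction constants below $1/\sqrt2$, a small $\tau$, and non-increasing $\{\alpha_n\},\{\rho_n\}$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They prove strong convergence to the solution of the variational inequality on $\Omega$ for the operator $(I-f_1,I-f_2)$. This limit is a compromise between the two contractions, and it does not depend on how fast $\alpha_n$ decays.

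The two blocks often have unequal roles, for example when $y$ is an auxiliary variable. One would then like $f_1$ alone to choose $x$. This suggests the following question.

*Can the second contraction in (1.3) be removed, or be given a much smaller weight $\alpha_n\varepsilon_n$?*

The answer is governed by the sequence

$$T_0=1,\qquad T_{n+1}=T_n+\alpha_n(1-\varepsilon_nT_n), \tag{1.4}$$

which bounds $\|y_n\|^2$ up to a constant, and by the condition

$$\lim_{n\to\infty}\alpha_nT_n^{\,j}=0\quad\text{for every }j\in\mathbb N. \tag{W}$$

For consistent problems and non-increasing parameters as in Section 3, we prove the following.

- If $\varepsilon_n\to0$, then, whatever the weights, there is a convex problem in $\mathbb R\times\mathbb R^3$ for which $\{x_n\}$ has a cluster point outside $\overline{\Omega_1}$.
- The relation $\operatorname{dist}(x_n,\Omega_1)\to0$ holds for all finite-dimensional semialgebraic problems if and only if (W) holds.
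- For such problems, (W) and $\varepsilon_n\to0$ give a lexicographic selection: $f_1$ chooses $x^*\in\overline{\Omega_1}$, and $f_2$ acts only among the $y$ with $(x^*,y)\in\Omega$. If there is no such $y$, then $\|y_n\|\to\infty$, but still $x_n\to x^*$. This part also holds in Hilbert spaces under a polynomial error bound.

Thus, if $f_2$ is removed, the weights $\alpha_n=1/(n+2)$ work for every semialgebraic problem. The weights $(n+2)^{-\theta}$ fail for some such problem whenever $\theta<1$.

The closest earlier results concern hierarchical minimization with a vanishing term that is not strongly convex. They go back to Cabot [7], who also considered several vanishing terms of different orders, to Solodov [14], and to Attouch and Czarnecki [2]. Recent versions are in [4, 5, 13]. The convergence theorems we know in this literature assume that the hierarchical problem has a solution. They also assume boundedness or coercivity, global Hölderian growth, or the summability condition of [2]. Our convergence theorem needs none of these assumptions, and Remark 3.6 gives problems that it covers and for which they fail. It also allows contractions that are not gradients, and the relaxed projections (1.2), which do not define a nonexpansive iteration.

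Our counterexamples rest on a duality gap. Tsuchiya, Lourenço, Muramatsu and Okuno [15] showed, for singular semidefinite programs, that the balance between two regularization parameters can decide which value in such a gap is reached. In the proofs, the modified norm is Moudafi's [10, 11]. The comparison with a proximal sequence is a familiar device (see [1]), and the velocity estimate is in the style of Brézis and Lions [6].

## 2. Preliminaries

Put $H=H_1\times H_2$. We write $\to$ for strong convergence, $d_S$ for the distance to a set $S$, and $t_+=\max\{t,0\}$. The functions $c$ and $q$ are real-valued, continuous and convex. For $z=(x,y)\in H$, let

$$g(z)=c(x)_++q(y)_++\|Ax-By\|.$$

Then $g$ is weakly lower semicontinuous and vanishes exactly on $\Omega$.

**Definition 2.1.** The SEP is called

(i) *semialgebraic* if the spaces are finite-dimensional and the graphs of $c$ and $q$ are finite unions of sets defined by finitely many polynomial equations and inequalities;

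(ii) *tempered* if there are $K,m,\nu>0$ such that, for all $z=(x,y)\in H$, $\zeta\in\partial c(x)$ and $\eta\in\partial q(y)$,

$$\|\zeta\|+\|\eta\|\le K(1+\|z\|)^m,\qquad d_\Omega(z)\le K(1+\|z\|)^mg(z)^\nu.$$

**Lemma 2.2.** *A semialgebraic SEP is tempered.*

*Proof.* The functions $g$ and $d_\Omega$ are continuous and semialgebraic, and they have the same zeros. By [3, Theorem 2.6.6], $d_\Omega^{\,k}=hg$ for some integer $k\ge1$ and some continuous semialgebraic $h$ on $H$. By [3, Proposition 2.6.2], a continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth. Apply this to $h$, $c$ and $q$, and use $\|\zeta\|\le\max_{\|x'-x\|\le1}c(x')-c(x)$ and its analogue for $\eta$. □

The next lemma collects three standard facts.

**Lemma 2.3.** (i) [17, Lemma 2.5] *If $F$ is Lipschitzian and strongly monotone and $S$ is nonempty, closed and convex, then exactly one $w\in S$ satisfies $\langle Fw,z-w\rangle\ge0$ for all $z\in S$.*

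(ii) [16] *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_ne_n+\sigma_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup e_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $s_n\to0$.*

(iii) [12] *If $\|y_n-y\|$ converges for each $y$ in a nonempty set $S$, and all weak cluster points of $\{y_n\}$ lie in $S$, then $\{y_n\}$ converges weakly to a point of $S$.*

**Lemma 2.4.** *Let $\{\alpha_n\}\subset(0,1)$ with $\sum\alpha_n=\infty$, let $\{\varepsilon_n\}\subset[0,1]$ be non-increasing, and define $T_n$ by (1.4).*

(i) *We have $\varepsilon_nT_n\le1$ and $0\le T_{n+1}-T_n\le\alpha_n$. Moreover, $T_n\to\infty$ if and only if $\varepsilon_n\to0$.*

(ii) *Let $0<\mu\le1$, $D_n\ge0$, and $D_{n+1}\le(1-\mu\alpha_n\varepsilon_n)D_n+\alpha_ne_n$ for large $n$. If $\limsup e_n\le\bar e$ with $\bar e\in[0,\infty)$, then $\limsup D_n/T_n\le\bar e/\mu$.*

*Proof.* (i) The identity $1-\varepsilon_nT_{n+1}=(1-\alpha_n\varepsilon_n)(1-\varepsilon_nT_n)$ gives the inequalities by induction. If $\varepsilon_n\to0$ and $\{T_n\}$ were bounded, then eventually $T_{n+1}-T_n\ge\alpha_n/2$, a contradiction. The converse follows from $\varepsilon_nT_n\le1$.

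(ii) Put $\gamma_n=\mu\alpha_n/T_{n+1}$. Since $T_{n+1}\le1+\sum_{k\le n}\alpha_k$, we have $\sum\gamma_n=\infty$. By (i), $T_{n+1}-(1-\mu\alpha_n\varepsilon_n)T_n\ge\mu\alpha_n$. Hence

$$\frac{D_{n+1}}{T_{n+1}}\le(1-\gamma_n)\frac{D_n}{T_n}+\gamma_n\frac{e_n}{\mu}.$$

Apply Lemma 2.3(ii) to $(D_n/T_n-\bar e/\mu)_+$. □

## 3. Main Results

We work under the following assumptions.

$(c_1)$ The maps $f_i:H_i\to H_i$, $i=1,2$, are contractions with constant $\beta\in[0,1)$.

$(c_2)$ $0<\tau<1$ and $\tau(2L-1)<1$, where $L=\max\{\|A\|^2,\|B\|^2\}$.

$(c_3)$ The sequences $\{\alpha_n\},\{\rho_n\}\subset(0,1)$ and $\{\varepsilon_n\}\subset[0,1]$ are non-increasing, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

The step size assumptions of [17] imply $(c_2)$. Note also that $(c_2)$ gives $\tau L<1$.

**Algorithm 3.1.** Start from any $(x_0,y_0)\in H$. Compute $u_n$, $x_{n+1}$ and $v_n$ as in (1.3), and set

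$$y_{n+1}=\alpha_n[\varepsilon_nf_2(y_n)+(1-\varepsilon_n)y_n]+(1-\alpha_n)[\rho_ny_n+(1-\rho_n)v_n].$$

The choice $\varepsilon_n\equiv1$ gives (1.3), and $\varepsilon_n\equiv0$ removes $f_2$.

Put $\mu=1-\beta$ and $F_i=I-f_i$. Each $F_i$ is $\mu$-strongly monotone and $2$-Lipschitzian. Define

$$z_n=(x_n,y_n),\qquad G_n(x,y)=(F_1x,\varepsilon_nF_2y),\qquad \lambda_n=(1-\alpha_n)(1-\rho_n),$$

$$a_n=(x_n-P_{C_n}x_n,\ y_n-P_{Q_n}y_n),\qquad r_n^2=\|a_n\|^2+\|Ax_n-By_n\|^2,\qquad d_n=d_\Omega(z_n).$$

Since $P_{C_n}x_n\in C_n$ and $P_{Q_n}y_n\in Q_n$, we have

$$g(z_n)\le(1+\|\zeta_n\|+\|\eta_n\|)\,r_n. \tag{3.1}$$

Let $U_n(x,y)=(x-\lambda_n\tau A^*Ax,\ y)$ and $|z|_n^2=\langle U_nz,z\rangle$. The sequence $\{\lambda_n\}$ is non-decreasing, so

$$(1-\tau L)\|z\|^2\le|z|_{n+1}^2\le|z|_n^2\le\|z\|^2. \tag{3.2}$$

The letter $K$ denotes positive constants that may change from line to line.

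**Lemma 3.2.** *Assume $(c_1)$–$(c_3)$. For $w=(\bar x,\bar y)\in C\times Q$, write*

$$D_n=|z_n-w|_n^2,\qquad E_n=\|x_n-\bar x\|^2+\varepsilon_n\|y_n-\bar y\|^2,\qquad e=A\bar x-B\bar y,$$

*so that $E_n\ge\varepsilon_nD_n$. There are $\kappa,K>0$ and $n_0$, all independent of $w$, such that for $n\ge n_0$,*

$$D_{n+1}\le D_n-\kappa r_n^2-2\alpha_n\langle G_nz_n,z_n-w\rangle+K(\alpha_n^2\|G_nz_n\|^2+\|e\|^2), \tag{3.3}$$

$$D_{n+1}\le D_n-\kappa r_n^2-\tfrac32\mu\alpha_nE_n-2\alpha_n\langle G_nw,z_n-w\rangle+K(\alpha_n^2\|G_nw\|^2+\|e\|^2), \tag{3.4}$$

$$D_{n+1}\le D_n-\kappa r_n^2-\mu\alpha_nE_n+K\alpha_n(\|F_1\bar x\|^2+\varepsilon_n\|F_2\bar y\|^2)+K\|e\|^2. \tag{3.5}$$

*Moreover, $\|z_n\|^2=O(T_n)$.*

*Proof.* Write $\Delta=(\Delta_1,\Delta_2)=z_{n+1}-z_n$ and $s=Ax_{n+1}-By_n$. The algorithm reads

$$\Delta=-\lambda_n(1-\tau)a_n-\lambda_n\tau b-\alpha_nG_nz_n,\qquad b=(A^*(s-A\Delta_1),\,-B^*s).$$

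We insert this in the identity

$$\|z_{n+1}-w\|^2=\|z_n-w\|^2+2\langle\Delta,z_{n+1}-w\rangle-\|\Delta\|^2.$$

By $(c_2)$, there is $t\in(1,2)$ with $\omega:=1-(1-\tau)/t-\tau L>0$. Since $w\in C_n\times Q_n$, we have $\langle a_n,z_n-w\rangle\ge\|a_n\|^2$. Hence

$$-2\langle a_n,z_{n+1}-w\rangle\le-(2-t)\|a_n\|^2+\|\Delta\|^2/t.$$

Next, $A(x_{n+1}-\bar x)-B(y_n-\bar y)=s-e$, so

$$\begin{aligned}-2\langle b,z_{n+1}-w\rangle&=-2\langle s,s-e\rangle+2\langle s,B\Delta_2\rangle+2\langle A\Delta_1,A(x_{n+1}-\bar x)\rangle\\&\le\|A(x_{n+1}-\bar x)\|^2-\|A(x_n-\bar x)\|^2-\tfrac12\|s\|^2+L\|\Delta\|^2+2\|e\|^2.\end{aligned}$$

Together with (3.2), these estimates give

$$D_{n+1}\le D_n-\lambda_0(1-\tau)(2-t)\|a_n\|^2-\tfrac12\lambda_0\tau\|s\|^2-\omega\|\Delta\|^2-2\alpha_n\langle G_nz_n,z_{n+1}-w\rangle+2\|e\|^2.$$

Now (3.3) follows from

$$-2\alpha_n\langle G_nz_n,\Delta\rangle\le\tfrac\omega2\|\Delta\|^2+\tfrac2\omega\alpha_n^2\|G_nz_n\|^2,\qquad \|Ax_n-By_n\|^2\le2\|s\|^2+2L\|\Delta\|^2.$$

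By $(c_1)$, we have $\langle G_nz_n-G_nw,z_n-w\rangle\ge\mu E_n$ and $\|G_nz_n-G_nw\|^2\le4E_n$. Since $\alpha_n\to0$, (3.3) implies (3.4) for large $n$. Young's inequality then gives (3.5). Finally, take a fixed $w\in\Omega$ in (3.5) and apply Lemma 2.4(ii). □

**Theorem 3.3.** *Assume $(c_1)$–$(c_3)$. Suppose that the SEP is tempered, that $\varepsilon_n\to0$, and that (W) holds. Let $x^*$ be the unique point of $\overline{\Omega_1}$ such that*

$$\langle(I-f_1)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\overline{\Omega_1}, \tag{3.6}$$

*and put $Y^*=\{y:(x^*,y)\in\Omega\}$. Then Algorithm 3.1 satisfies $x_n\to x^*$ and $d_\Omega(x_n,y_n)\to0$. Moreover:*

(i) *if $Y^*\ne\emptyset$ and $\sum\alpha_n\varepsilon_n=\infty$, then $y_n\to y^*$, the unique point of $Y^*$ with $\langle(I-f_2)y^*,y-y^*\rangle\ge0$ for all $y\in Y^*$;*

(ii) *if $Y^*\ne\emptyset$ and $\sum\alpha_n\varepsilon_n<\infty$, then $\{y_n\}$ converges weakly to a point of $Y^*$;*

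(iii) *if $Y^*=\emptyset$, then $\|y_n\|\to\infty$.*

*Proof.* The point $x^*$ exists by Lemma 2.3(i), and $T_n\to\infty$ by Lemma 2.4(i). The proof has six steps. The constants $K$ never depend on the indices $n,N$ or on the parameter $\delta$ below.

**Step 1.** For all large $n$,

$$\alpha_n\le T_n^{-4},\qquad \alpha_nd_n\le T_n^{-2}r_n^2+\alpha_nT_n^{-4}. \tag{3.7}$$

The first inequality follows from (W). The second is clear if $d_n\le T_n^{-4}$, so suppose that $d_n>T_n^{-4}$. Temperedness, (3.1) and $\|z_n\|^2=O(T_n)$ give $d_n\le KT_n^{m'}r_n^\nu$ for a fixed $m'$. Thus $r_n\ge T_n^{-i}$ for a fixed $i$, provided that $n$ is large. By (W) and $d_n=O(T_n^{1/2})$, we obtain $r_n^2\ge\alpha_nT_n^3\ge\alpha_nT_n^2d_n$ for large $n$.

**Step 2.** We show that $\|z_n\|^2=o(T_n)$.

For $0<\delta<1$, choose $w_\delta=(\bar x,\bar y)\in\Omega$ with $\|\bar x-x^*\|\le\delta$. Testing (3.6) with the first component of $P_\Omega z_n$ gives

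$$-\langle F_1x^*,x_n-x^*\rangle\le\|F_1x^*\|\,d_n. \tag{3.8}$$

Therefore, with $w=w_\delta$,

$$\begin{aligned}-2\langle G_nw,z_n-w\rangle&\le2\|F_1x^*\|(d_n+\delta)+4\delta\|x_n-\bar x\|+2\varepsilon_n\|F_2\bar y\|\,\|y_n-\bar y\|\\&\le\tfrac\mu2E_n+K(d_n+\delta+\varepsilon_n\|F_2\bar y\|^2).\end{aligned}$$

Insert this in (3.4), and absorb $K\alpha_nd_n$ by means of (3.7). For each fixed $\delta$, we get

$$D_{n+1}\le(1-\mu\alpha_n\varepsilon_n)D_n+\alpha_n(K\delta+o(1)).$$

Lemma 2.4(ii) and (3.2) give $\limsup\|z_n\|^2/T_n\le K\delta$. Let $\delta\to0$.

**Step 3.** We approximate the iterates, on a long interval of indices, by a proximal sequence in $\Omega$.

Fix a large $N$ and put $T=T_N$. Let $J$ be the set of $k<N$ such that

$$T/4\le\sum_{n=k}^{N-1}\alpha_n\le T/2.$$

Since $\sum_{n<N}\alpha_n\ge T-1$ and $\alpha_n<1$, we have $\sum_{k\in J}\alpha_k\ge T/4-1$. For $\min J\le n\le N$, Lemma 2.4(i) gives

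$$T/2\le T_n\le T,\qquad \varepsilon_n\le2/T. \tag{3.9}$$

In particular, $\min J\to\infty$ as $N\to\infty$. Summing (3.5) over $J$, with a fixed $w\in\Omega$, gives $\sum_{n\in J}r_n^2\le KT$. By (3.7), $\sum_{n\in J}\alpha_nd_n\le K/T$. Hence some $\ell\in J$ has $d_\ell\le K/T^2$.

Put $\xi_\ell=P_\Omega z_\ell$. For $\ell\le n<N$, define $\xi_{n+1}\in\Omega$ by

$$\langle p_n,w-\xi_{n+1}\rangle\le0\quad\forall w\in\Omega,\qquad\text{where}\quad h_n=\frac{\xi_n-\xi_{n+1}}{\alpha_n},\quad p_n=U_nh_n-G_n\xi_{n+1}. \tag{3.10}$$

This is possible by Lemma 2.3(i), applied to $\xi\mapsto U_n(\xi-\xi_n)/\alpha_n+G_n\xi$. We denote the two components of a vector of $H$ by one and two primes. For every $w\in H$, expanding the square gives

$$|\xi_{n+1}-w|_n^2\le|\xi_n-w|_n^2+2\alpha_n\langle p_n+G_n\xi_{n+1},w-\xi_{n+1}\rangle. \tag{3.11}$$

For a fixed $w\in\Omega$, the last term is at most $-\mu\alpha_n\|\xi_{n+1}'-w'\|^2+K\alpha_n$, by (3.10), strong monotonicity and Young's inequality. Summation gives

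$$\|\xi_n\|^2\le KT\quad(\ell\le n\le N),\qquad \sum_{n=\ell}^{N-1}\alpha_n\|F_1\xi_{n+1}'\|^2\le KT. \tag{3.12}$$

Taking $w=\xi_n$ in (3.10), we get

$$\phi_n:=|h_n|_n^2\le\langle G_n\xi_{n+1},h_n\rangle. \tag{3.13}$$

Thus $\|h_n\|+\|p_n\|\le K\sqrt T$. Taking $w=P_\Omega z_n$ in (3.10) now gives $\langle p_n,z_n-\xi_{n+1}\rangle\le K\sqrt T\,d_n$.

Add (3.3) with $w=\xi_{n+1}$ to (3.11) with $w=z_n$. By the monotonicity of $G_n$ and (3.7),

$$\begin{aligned}|z_{n+1}-\xi_{n+1}|_{n+1}^2&\le|z_n-\xi_n|_n^2-\kappa r_n^2+K\alpha_n\sqrt T\,d_n+K\alpha_n^2T\\&\le|z_n-\xi_n|_n^2+K\alpha_nT^{-3}.\end{aligned}$$

Summing from $\ell$ to $N-1$, we obtain

$$\|z_N-\xi_N\|\le K/T. \tag{3.14}$$

Since $\xi_N\in\Omega$, this proves that $d_N\to0$.

**Step 4.** We show that $\|h_{N-1}\|\le K/\sqrt T$.

Let $\ell<n<N$. Two applications of (3.10) give $\langle p_n-p_{n-1},h_n\rangle\le0$. Since $\xi_{n+1}-\xi_n=-\alpha_nh_n$, it follows that

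$$\begin{aligned}\langle U_nh_n-U_{n-1}h_{n-1},h_n\rangle&\le\langle G_n\xi_{n+1}-G_n\xi_n,h_n\rangle+(\varepsilon_n-\varepsilon_{n-1})\langle F_2\xi_n'',h_n''\rangle\\&\le-\mu\alpha_n\|h_n'\|^2+K\sqrt T(\varepsilon_{n-1}-\varepsilon_n)\|h_n\|.\end{aligned}$$

Also,

$$2\langle U_{n-1}h_{n-1},h_n\rangle\le\phi_{n-1}+|h_n|_{n-1}^2\le\phi_{n-1}+\phi_n+(\lambda_n-\lambda_{n-1})\|h_n\|^2.$$

Therefore

$$\phi_n-\phi_{n-1}\le-2\mu\alpha_n\|h_n'\|^2+K(\lambda_n-\lambda_{n-1})\phi_n+K\sqrt T(\varepsilon_{n-1}-\varepsilon_n)\sqrt{\phi_n}. \tag{3.15}$$

By (3.9) and (3.12), $\varepsilon_n\|F_2\xi_{n+1}''\|\le K/\sqrt T$. Hence (3.13) and Young's inequality give

$$\phi_n\le2\|F_1\xi_{n+1}'\|\,\|h_n'\|+K/T. \tag{3.16}$$

Put $t_n=\sum_{k=\ell+1}^n\alpha_k$, so that $t_\ell=0$ and $T/4-1\le t_{N-1}\le T/2$. Let $\Theta=\max_{\ell\le n<N}t_n\sqrt{\phi_n}$. We have

$$t_n^2\phi_n-t_{n-1}^2\phi_{n-1}=(2\alpha_nt_{n-1}+\alpha_n^2)\phi_n+t_{n-1}^2(\phi_n-\phi_{n-1}).$$

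Here $\alpha_n\phi_n\le K\alpha_nT\le K$, and

$$4t_{n-1}\|F_1\xi_{n+1}'\|\,\|h_n'\|-2\mu t_{n-1}^2\|h_n'\|^2\le\tfrac2\mu\|F_1\xi_{n+1}'\|^2.$$

Thus (3.15) and (3.16) yield

$$t_n^2\phi_n-t_{n-1}^2\phi_{n-1}\le K\alpha_n(1+\|F_1\xi_{n+1}'\|^2)+K(\lambda_n-\lambda_{n-1})\Theta^2+KT^{3/2}(\varepsilon_{n-1}-\varepsilon_n)\Theta.$$

Sum up to an index at which $\Theta$ is attained, and use (3.9) and (3.12):

$$\Theta^2\le KT+K(\lambda_N-\lambda_\ell)\Theta^2+K\sqrt T\,\Theta.$$

The sequence $\{\lambda_n\}$ converges, so $\lambda_N-\lambda_\ell\to0$ as $N\to\infty$. Hence $\Theta\le K\sqrt T$ for large $N$. Dividing by $t_{N-1}$ proves the claim.

**Step 5.** We show that $x_N\to x^*$.

Take $n=N-1$ and $w=w_\delta=(\bar x,\bar y)$ in (3.10). Step 4 gives

$$\langle F_1\xi_N',\xi_N'-\bar x\rangle\le\big(\|h_{N-1}\|+\varepsilon_{N-1}\|F_2\xi_N''\|\big)\|\xi_N-w_\delta\|\le\frac{K\|\xi_N-w_\delta\|}{\sqrt{T_N}}.$$

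For fixed $\delta$, the right side tends to zero, by Step 2 and (3.14). Since $\xi_N'\in\Omega_1$, (3.6) shows that the left side is at least

$$\mu\|\xi_N'-x^*\|^2-\delta\|F_1\xi_N'\|\ge\tfrac\mu2\|\xi_N'-x^*\|^2-K\delta.$$

By (3.14), $\limsup\|x_N-x^*\|^2\le K\delta$. Let $\delta\to0$.

**Step 6.** We prove (i)–(iii).

We know that $x_n\to x^*$ and $d_n\to0$, and $\Omega$ is weakly closed. So every weak cluster point of $\{y_n\}$ lies in $Y^*$. This gives (iii).

Now fix $\bar y\in Y^*$ and put $w=(x^*,\bar y)$. By (1.4),

$$\alpha_nT_n^{-2}=\sigma_n+\alpha_n\varepsilon_n/T_n,\qquad\sigma_n:=(T_{n+1}-T_n)/T_n^2,$$

and $\sum\sigma_n<\infty$ because $T_{n+1}\le2T_n$. From (3.4), (3.7) and (3.8), for large $n$,

$$D_{n+1}\le D_n-\tfrac32\mu\alpha_nE_n+\alpha_n\varepsilon_n\big(K/T_n-2\langle F_2\bar y,y_n-\bar y\rangle\big)+K\sigma_n. \tag{3.17}$$

Young's inequality gives

$$D_{n+1}\le(1-\mu\alpha_n\varepsilon_n)D_n+K\alpha_n\varepsilon_n+K\sigma_n,$$

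so $\{z_n\}$ is bounded.

If $\sum\alpha_n\varepsilon_n<\infty$, the last inequality shows that $D_n$ converges. Since $x_n\to x^*$, $\|y_n-\bar y\|$ also converges, and Lemma 2.3(iii) proves (ii).

If $\sum\alpha_n\varepsilon_n=\infty$, take $\bar y=y^*$. The weak cluster points of $\{y_n\}$ lie in $Y^*$, so $\liminf\langle F_2y^*,y_n-y^*\rangle\ge0$. Then (3.17), $E_n\ge\varepsilon_nD_n$ and Lemma 2.3(ii) give $D_n\to0$. This proves (i). □

We now show that (W) cannot be weakened and that temperedness cannot be omitted. Call parameters satisfying $(c_3)$ *safe* for a class of consistent problems if Algorithm 3.1 satisfies $d_{\Omega_1}(x_n)\to0$ for every problem in the class. This is required for all $f_1,f_2,\tau$ satisfying $(c_1)$ and $(c_2)$, all starting points, and all choices of subgradients.

**Theorem 3.4.** *Let the parameters satisfy $(c_3)$.*

(i) *They are safe for the semialgebraic problems if and only if (W) holds.*

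(ii) *They are safe for all problems in which $\partial c$ and $\partial q$ are bounded on bounded sets if and only if $\inf_n\varepsilon_n>0$.*

*In both parts, unsafe parameters fail on a problem with $H_1=\mathbb R$, $H_2=\mathbb R^3$ and constant $f_1,f_2$. For this problem $\Omega_1=\{0\}$, but $1$ is a cluster point of $\{x_n\}$ for every starting point and every $\tau\in(0,1)$.*

*Proof.* **Step 1.** We prove sufficiency.

Suppose first that $\varepsilon_n\to\varepsilon>0$. Here the argument is essentially that of [17]. The sequence $\{T_n\}$ is bounded, and hence so is $\{z_n\}$. Let $w$ solve the variational inequality on $\Omega$ for the strongly monotone operator $G(x,y)=(F_1x,\varepsilon F_2y)$. By (3.4),

$$D_{n+1}\le(1-\mu\varepsilon\alpha_n)D_n+\alpha_ne_n,\qquad e_n=-2\langle Gw,z_n-w\rangle-\kappa r_n^2/\alpha_n+o(1).$$

Along any subsequence with $e_n\ge0$, we have $r_n\to0$, and so $g(z_n)\to0$ by (3.1). The weak cluster points of $\{z_n\}$ along such a subsequence lie in $\Omega$. Hence $\limsup e_n\le0$, and Lemma 2.3(ii) gives $z_n\to w$.

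This proves sufficiency in (ii), and also in (i) when $\inf\varepsilon_n>0$. If $\varepsilon_n\to0$, sufficiency in (i) follows from Lemma 2.2 and Theorem 3.3.

**Step 2.** We construct a family of problems.

Let $\varphi:[1,\infty)\to(0,1]$ be continuous and convex. Take $H_3=\mathbb R^2$ and

$$Ax=(x,0),\qquad By=(y^1,y^2),\qquad c(x)=|x|-1,\qquad f_1\equiv1,\qquad f_2\equiv0,$$

$$Q=\operatorname{cl}\{t(1,b,R):t>0,\ R\ge1,\ b\ge\varphi(R)\},\qquad q=d_Q.$$

The set $Q$ is a closed convex cone on which $y^1\ge0$. If $y\in Q$ and $y^1>0$, then $y^2\ge y^1\varphi(y^3/y^1)>0$. Therefore $\Omega_1=\{0\}$. The problem is semialgebraic whenever $\varphi$ is.

**Step 3.** Suppose that $\varepsilon_n\to0$ and that, along some sequence $N\to\infty$,

$$\varphi(T_N^{1/4})^2=o(\alpha_N). \tag{3.18}$$

We show that $1$ is a cluster point of $\{x_n\}$.

Otherwise $|x_n-1|\ge\delta>0$ for all large $n$. For $N$ in the given sequence, put

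$$R=T_N^{1/4},\qquad w=\big(1,(1,\varphi(R),R)\big)\in C\times Q.$$

Then $F_1\bar x=0$, $\|F_2\bar y\|^2\le3R^2$ and $\|e\|=\varphi(R)$, and we may take $\mu=1$. There is $n_1\ge n_0$, independent of $N$, such that

$$E_n\ge\varepsilon_nD_n+(1-\varepsilon_n)|x_n-1|^2\ge\varepsilon_nD_n+\delta^2/2,\qquad n\ge n_1.$$

For large $N$, (3.18) gives $K\|e\|^2\le\alpha_N\delta^2/4\le\alpha_n\delta^2/4$ whenever $n\le N$. Thus (3.5) yields

$$D_{n+1}\le(1-\alpha_n\varepsilon_n)D_n+K_1\alpha_n\varepsilon_nR^2-\alpha_n\delta^2/4,\qquad n_1\le n<N,$$

with $K_1$ independent of $N$. By (1.4), the numbers $\Lambda_n=D_n-K_1R^2+\delta^2T_n/4$ satisfy $\Lambda_{n+1}\le(1-\alpha_n\varepsilon_n)\Lambda_n$ on this range. Hence $\Lambda_N\le(\Lambda_{n_1})_+\le KR^2$, where $K$ does not depend on $N$. Since $D_N\ge0$, we get $\delta^2T_N\le KT_N^{1/2}$. This contradicts $T_N\to\infty$.

**Step 4.** We choose $\varphi$.

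If (W) fails, then $\alpha_NT_N^j$ is bounded away from zero along a subsequence, for some $j$. This forces $T_n\to\infty$, and so $\varepsilon_n\to0$. The semialgebraic function $\varphi(R)=R^{-(2j+1)}$ satisfies (3.18) along that subsequence. This proves necessity in (i).

For (ii), let $\varepsilon_n\to0$ and put $R_N=T_N^{1/4}$. For $k\ge2$, the set $\{N:R_N<k\}$ is finite and nonempty. Define

$$\gamma_k=\min\{\alpha_N:R_N<k\},\qquad\varphi(R)=\sum_{k\ge2}2^{-k}\gamma_k(1-R/k)_+.$$

This function is continuous and convex, with values in $(0,1]$, and $\varphi(R_N)\le\alpha_N$ for all $N$. Thus (3.18) holds. □

**Corollary 3.5.** *Assume $(c_3)$, and consider safety for the semialgebraic problems.*

(i) *The choice $\varepsilon_n\equiv0$ is safe if and only if $\sum\alpha_n^p<\infty$ for every $p>1$.*

(ii) *Let $\alpha_n=(n+2)^{-\theta}$ and $\varepsilon_n=(n+1)^{-\sigma}$, with $0<\theta\le1$ and $\sigma>0$. These weights are safe if and only if $\theta=1$.*

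(iii) *For every $\{\alpha_n\}$, the choice $\varepsilon_n=1/(1+\log(1/\alpha_n))$ is safe.*

*In each safe case, the conclusions of Theorem 3.3 hold for every semialgebraic problem.*

*Proof.* (i) By monotonicity, the summability condition means that $\alpha_n=O(n^{-\theta})$ for every $\theta<1$. In that case $T_n=1+\sum_{k<n}\alpha_k=O(n^\delta)$ for every $\delta>0$, and (W) follows. Conversely, $T_n\ge n\alpha_n$, so (W) gives $n^j\alpha_n^{j+1}\to0$ for every $j$.

(ii) If $\theta=1$, then $T_n=O(\log n)$, and (W) holds. Let $\theta<1$. Either $\varepsilon_kT_k\ge1/2$ for some $k\in[n/2,n)$, or $T_{k+1}-T_k\ge\alpha_k/2$ for all such $k$. Hence $T_n\ge n^{\min\{\sigma,1-\theta\}}/K$, and (W) fails.

(iii) Use $T_n\le1/\varepsilon_n$. □

**Remark 3.6.** Consider the problems constructed in Theorem 3.4 with $\varphi(R)=R^{-k}$, $k\in\mathbb N$. They are semialgebraic, so Theorem 3.3 applies to them. Put

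$$\Psi=d_C^2+d_Q^2+\|Ax-By\|^2,\qquad w_R=(1,(1,R^{-k},R)).$$

Then $\Psi(w_R)\to0$ as $R\to\infty$, while $d_\Omega(w_R)\ge1$. Hence $\Psi$ has no global Hölderian growth. The set $\Omega$ is unbounded, and $(x-1)^2$ is constant on it, so the usual boundedness and coercivity assumptions fail too.

The vector $p=(1,(0,0,0))$ is normal to $\Omega$. The conjugate $\Psi^*$ and the support function $\sigma_\Omega$ satisfy

$$\Psi^*(\alpha p)-\sigma_\Omega(\alpha p)\ge\sup_{R\ge1}\big(\alpha-\Psi(w_R)\big)=\alpha,\qquad\alpha>0.$$

The Attouch–Czarnecki condition requires $\sum[\Psi^*(\alpha_np)-\sigma_\Omega(\alpha_np)]<\infty$ (see [2, 4]). It therefore fails for every sequence with $\sum\alpha_n=\infty$.

**Remark 3.7.** Case (iii) of Theorem 3.3 does occur. Take

$$C=[-1,1],\quad Q=\{y\in\mathbb R^2:y^1>0,\ y^1y^2\ge1\},\quad Ax=x,\quad By=y^1,\quad f_1\equiv0,$$

with $c=d_C$ and $q=d_Q$. Then $\Omega_1=(0,1]$ and $x^*=0$. The hierarchical problem has no solution, but under $(c_1)$–$(c_3)$, (W) and $\varepsilon_n\to0$, the first block still converges to $x^*$.

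## References

[1] F. Álvarez, J. Peypouquet, Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces, Nonlinear Anal. 73 (2010) 3018-3033.

[2] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010) 1315-1344.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389, 2025.

[5] R.I. Boţ, E. Chenchene, D.A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181, 2026.

[6] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329-345.

[7] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555-572.

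[8] F. Gao, X. Liu, The strongly convergent relaxed alternating CQ algorithms for the split equality problem in Hilbert spaces, Numer. Funct. Anal. Optim. 42 (2021) 902-918.

[9] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46-55.

[10] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013) 117-121.

[11] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809-818.

[12] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591-597.

[13] S. Qu, J. Peypouquet, M. Staudigl, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495, 2026.

[14] M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007) 227-237.

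[15] T. Tsuchiya, B.F. Lourenço, M. Muramatsu, T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, arXiv:1912.09696.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240-256.

[17] X. Zhang, Y. Zhang, Y. Wang, Viscosity approximation of a relaxed alternating CQ algorithm for the split equality problem, J. Nonlinear Funct. Anal. 2022 (2022) 43.
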